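# Necessary and sufficient conditions for a minimum in scalar analytic variational problems with arbitrary degenerations, away from finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Weierstrass or Legendre condition degenerates along an extremal, further necessary conditions appear, and these may degenerate in turn. We ask whether this chain has an end. We consider scalar problems with a real-analytic integrand and extremal; for strong minima we also assume, for instance, that the integrand is polynomial in the velocity. We give one pointwise condition which, outside a finite set of points, is necessary and sufficient for short arcs to give a strong (weak) local minimum. No nondegeneracy is assumed, and for polynomial data the condition can be checked by an algorithm. On intervals free of exceptional points we obtain a theory of conjugate points, governed by a generalized Riccati equation. An example with a transcendental threshold shows that no algebraic criterion with rational coefficients characterizes strong minima at all points. In vector problems the results describe minimality with respect to variations along a fixed direction.

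**Keywords:** calculus of variations, strong (weak) local minimum, degeneration on an interval, convex envelope, conjugate points, subanalytic function.

## 1. Introduction and problem statement

Consider the problem

$$J(x(\cdot))=\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt\to\min, \tag{1.1}$$

$$x(t_0)=x_0,\qquad x(t_1)=x_1, \tag{1.2}$$

over piecewise smooth functions $x:I=[t_0,t_1]\to\mathbb R^n$. An admissible function $\bar x$ is a *strong* local minimum if it minimizes $J$ among admissible functions uniformly close to it. It is a *weak* local minimum if this holds when the derivatives are also required to be uniformly close.

Along a strong local minimum the Weierstrass condition

$$E(t,\xi):=L(t,\bar x,\dot{\bar x}+\xi)-L(t,\bar x,\dot{\bar x})-L_{\dot x}^T(t,\bar x,\dot{\bar x})\,\xi\ge0$$

and the Legendre condition $\xi^TL_{\dot x\dot x}\xi\ge0$ hold. Such a condition *degenerates* if equality occurs for some $\xi\ne0$.

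Mardanov, Melikov and Melik [1] studied these degenerations by means of the variation

$$h(t)=\begin{cases}(t-\theta)\xi,& \theta\le t\le\theta+\lambda\varepsilon,\\[2pt] \frac{\lambda}{\lambda-1}(t-\theta-\varepsilon)\xi,&\theta+\lambda\varepsilon\le t\le\theta+\varepsilon,\\[2pt] 0&\text{elsewhere},\end{cases} \tag{1.3}$$

which we call a *tent*, and of its left-hand analogue. From the expansion of the increment in $\varepsilon$ they derived necessary conditions of equality type and an inequality of Kelley type [1, Theorems 4.1–4.3]. They also noted that other choices of $\lambda=\lambda(\varepsilon)$ give further increment formulas. This suggests a question.

> Is there a last condition: a test at a point $\theta$ which is both necessary and sufficient for minimality of short arcs around $\theta$, whatever the degeneration?

The adjoining necessary and sufficient conditions of Milyutin and Osmolovskii [3] and of Dmitruk [4] are of quadratic type, and leave undecided the cases in which the necessary inequality is not strict. The conjugate point theory of Agrachev and Motta [5] concerns piecewise regular extremals. The conditions of [2] allow degenerations but are only sufficient. Marcelli [6] characterizes minimizers of autonomous problems in a class of monotone functions. We know of no earlier pointwise criterion that covers degenerations of every order.

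We now fix the setting. Choose a vector $\eta\ne0$, with $\eta=1$ if $n=1$, and a number $0<\rho\le\infty$. For scalar $z$ and $v$ put

$$f(t,z,v)=L(t,\bar x(t)+z\eta,\dot{\bar x}(t)+v\eta)-L(t,\bar x(t),\dot{\bar x}(t)).$$

Our standing assumption is the following.

**(A)** The function $f$ is continuous and globally subanalytic on $I\times[-1,1]\times(-\rho,\rho)$.

If $L$ and $\bar x$ are real analytic, then (A) holds for every finite $\rho$. It holds for $\rho=\infty$ if, in addition, $L$ is polynomial in $\dot x$. A piecewise analytic $\bar x$ can be treated piece by piece.

A *variation* on $[a,b]\subset I$ is a piecewise smooth scalar function $h$ with $h(a)=h(b)=0$ and $\sup|\dot h|<\rho$. It is *positive* if $h>0$ on $(a,b)$. We call $\bar x$ *$\rho$-minimal on $[a,b]$* if

$$\int_a^bf(t,h,\dot h)\,dt\ge0$$

for all variations with sufficiently small $\max|h|$. It is *$\rho$-minimal near $\theta$* if this holds for some $a<\theta<b$.

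For $n=1$, a strong local minimum is the same as an $\infty$-minimum, and a weak local minimum is a $\rho$-minimum for some $\rho>0$. For $n\ge2$ we obtain minimality with respect to all variations proportional to $\eta$. Every variation used in [1] is proportional to a fixed vector.

Tents attached to $\bar x$ cannot answer the question (Example 5.1), so we attach them to neighbouring curves. The tools have a long history. Convexification in the velocity goes back to Bogolyubov and Young (see [7]). Green's formula was applied to integrands linear in the velocity by Miele [8], and verification functions to degenerate problems by Krotov and Gurman [9]. The tangent to the convexified integrand at zero velocity is used in existence theory [10]. Subanalytic geometry was applied to planar control problems by Sussmann [11]. The Riccati method for homogeneous functionals is familiar from half-linear equations [12].

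Section 2 contains the increment formulas. Section 3 gives the criterion near a point, and Section 4 treats whole intervals. Section 5 discusses examples and the limits of the results.

## 2. Increment formulas for the convexified functional

Define

$$g(t,z,v)=\inf\Big\{\lambda f(t,z,v+\xi)+(1-\lambda)f\big(t,z,v+\tfrac{\lambda}{\lambda-1}\xi\big)\Big\}, \tag{2.1}$$

where $\lambda\in[0,1)$ and both velocities lie in $(-\rho,\rho)$. At $z=v=0$ the expression in braces is the coefficient $Q_1$ of [1]. The function $g$ is upper semicontinuous, and $g\le f$. By [13, Corollary 17.1.5], $g(t,z,\cdot)$ is the convex envelope of $f(t,z,\cdot)$. It is either finite or identically $-\infty$.

Wherever they make sense, put

$$p(t,z)=\tfrac12\big[g_v(t,z,0+)+g_v(t,z,0-)\big],$$

$$\Phi(t,z,v)=g(t,z,v)-g(t,z,0)-p(t,z)v,\qquad e(t,z)=g_z(t,z,0)-p_t(t,z). \tag{2.2}$$

Thus $\Phi\ge0$ is the Weierstrass function and $e$ is the Euler expression of the convexified integrand, both computed along the translate $\bar x+z\eta$.

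**Proposition 2.1.** *Let $h$ be a variation on $[a,b]$ with $\max|h|<1$, and let $M>\int_a^bg(t,h,\dot h)\,dt$. Then there are variations $\tilde h$, uniformly as close to $h$ as we wish, with $\int_a^bf(t,\tilde h,\dot{\tilde h})\,dt<M$.*

**Proof.** We work separately on each smooth piece of $h$. By upper semicontinuity there is a function $\psi(t)>g(t,h,\dot h)$, continuous on each piece, with $\int_a^b\psi<M$.

For each $\theta$ choose $\lambda,\xi,c_1,c_2$ so that, at $t=\theta$ and $z=h(\theta)$,

$$f(t,z,\dot h(t)+\xi)<c_1,\quad f\big(t,z,\dot h(t)+\tfrac{\lambda}{\lambda-1}\xi\big)<c_2,\quad \lambda c_1+(1-\lambda)c_2<\psi(t).$$

These inequalities, and the admissibility of both velocities, persist for $t$ near $\theta$ and $z$ near $h(t)$. Take a finite cover by such neighbourhoods. Divide the piece into intervals of small length $\varepsilon$, each lying in one member of the cover, and add to $h$ the corresponding tent (1.3) on each interval. The change in $h$ is $O(\varepsilon)$, and on each interval the integral of $f$ is less than that of $\psi$. ∎

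We call globally subanalytic sets and functions *definable*, and use the following facts [14, Section 4].

* **(F1)** First-order constructions, including infima, limits and derivatives, preserve definability. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.
* **(F2)** Finitely many definable sets and functions admit a compatible decomposition into cells on which the functions are $C^1$. In the plane, apart from finitely many vertical lines, the cells are $C^1$ graphs over intervals and the bands between them. Also, $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$.
* **(F3)** For a definable function $F(\pi,z)$ there is a finite set of rational numbers with the following property. For each value of the parameter $\pi$, either $F(\pi,z)=0$ for all small $z>0$, or $F(\pi,z)\sim cz^r$ as $z\to0+$, with $c\neq0$ and $r$ in that set.

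On an open interval $D$, the phrase "for small $z$" will mean: for $t\in K$ and $0<z<\delta_K$, where $K\subset D$ is any compact interval. The symbol $\rightrightarrows$ denotes convergence as $z\to0+$, uniformly on every such $K$. To *subdivide* is to delete finitely many points and pass to the remaining intervals.

**Proposition 2.2.** *Let $F(t,z)$ be a definable real function, defined for each $t$ in an interval and all sufficiently small $z>0$. After subdivision, on each interval $F$ is $C^1$ for small $z$. Moreover, either $F=0$ for small $z$, or $z^{-r}F\rightrightarrows c(t)$, where $r\in\mathbb Q$ and $c$ is continuous and nowhere zero.*

**Proof.** By (F2) we may assume that $F$ is $C^1$ and of constant sign on a band $0<z<\delta(t)$. Suppose that it is nonzero. By (F1)–(F3) we may also assume that $r$ is constant, $c$ is continuous, and the convergence holds pointwise.

Put $F_1=\min\{1,|z^{-r}F-c|\}$. Suppose that $F_1$ does not tend to zero as $(t,z)\to(\theta,0)$. Since $F_1$ is continuous and $F_1(\theta,z)\to0$, its cluster values at $(\theta,0)$ fill a nondegenerate interval. The frontier of its graph therefore contains a segment over $(\theta,0)$. This frontier has dimension at most one, so there are only finitely many such $\theta$. After deleting them, the convergence is locally uniform. ∎

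The next statement lists the possible degenerations on the side $z>0$.

**Proposition 2.3.** *After subdivision of $(t_0,t_1)$, each interval $D$ is of one of five types.*

**Type 1.** $\lim_{z\to0+}g(t,z,0)\in[-\infty,0)$ *for every $t\in D$.*

*In the other types $g(t,z,0)\rightrightarrows0$. For small $z$, the functions $g(t,z,0)$ and $p$ are $C^1$, $p$ is bounded, and $e=O(z^r)$ with some $r>-1$.*

**Type 2.** $e\ge0$ *for small $z$.*

*In types 3–5 there are a rational $m>0$ and a continuous function $u>0$ such that $z^{1-m}e\rightrightarrows-mu(t)$. We then put $\varphi(t,z,w)=z^{-m}\Phi(t,z,zw)$.*

**Type 3.** $\varphi(t,z,w_0(t))\rightrightarrows+\infty$ *for a continuous nowhere zero function $w_0$.*

*In types 4 and 5 there are $\alpha>0$ and a continuous function $\ell\ge0$ on $D\times\mathbb R$ such that, for small $z$,*

$$|\varphi(t,z,w)-\ell(t,w)|\le z^\alpha\qquad\text{whenever } |w|\le z^{-\alpha}. \tag{2.3}$$

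*The function $\ell$ is convex in $w$, vanishes at $w=0$, and has polynomial growth in $w$, locally uniformly in $t$.*

**Type 4.** $\ell\equiv0$.

**Type 5.** $\ell(t,\cdot)\not\equiv0$ *for every $t\in D$.*

**Proof.** The limit of $g(t,z,0)$ exists by definability. It is nonpositive because $g\le f$. Subdivide so that it is everywhere negative or everywhere zero. The first case is type 1.

In the second case apply Proposition 2.2 to $g(t,z,0)$, $p$ and $e$. For fixed $v_0\in(0,\rho)$ we have $g(t,z,0)\pm pv_0\le f(t,z,\pm v_0)$, so $p$ is bounded. Either $e=0$ for small $z$, or $z^{1-m}e\rightrightarrows c(t)\ne0$ with $m\in\mathbb Q$. The quantity

$$\int_a^b\!\!\int_\sigma^ze\,d\zeta\,dt=\int_a^b[g(t,z,0)-g(t,\sigma,0)]\,dt-\int_\sigma^z[p(b,\zeta)-p(a,\zeta)]\,d\zeta$$

stays bounded as $\sigma\to0+$, and therefore $m>0$. If $e=0$ or $c>0$, we have type 2.

Otherwise put $u=-c/m$, and let $\ell(t,w)\in[0,\infty]$ be the pointwise limit of $\varphi$. Subdivide so that either every $\ell(t,\cdot)$ takes the value $\infty$ or none does. In the first case a definable selection $w_0$ and Proposition 2.2 give type 3.

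In the second case we use [13, Theorem 10.8]: finite convex functions that converge to finite limits on a dense subset of an open interval converge locally uniformly. After subdivision, $\ell$ is continuous off finitely many continuous graphs, and by this theorem it is continuous everywhere. Proposition 2.2, applied to $\ell(t,\pm1/z)$, gives polynomial growth.

Let $R(t,z)$ be the supremum of those $R\in(0,z^{-1/2}]$ for which $|\varphi-\ell|\le1/R$ when $|w|\le R$. For fixed $t$, locally uniform convergence in $w$ gives $R(t,z)\to\infty$. By Proposition 2.2, after subdivision $z^{2\alpha}R(t,z)\rightrightarrows c_1(t)>0$ for some $\alpha>0$. Hence $R(t,z)>z^{-\alpha}$ for small $z$, which gives (2.3). A last subdivision separates types 4 and 5. ∎

In types 2–5 put $U(t,z)=\int_0^ze(t,\zeta)\,d\zeta$. In types 3–5 we then have

$$z^{-m}U(t,z)\rightrightarrows-u(t). \tag{2.4}$$

A *profile* on $[a,b]$ is a piecewise smooth function $y$, positive on $(a,b)$ and zero at the ends, such that $y^{\beta-1}\dot y$ is bounded for every $\beta>0$. An example is

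$$y_{ab}(t)=\exp\Big(-\frac1{(t-a)(b-t)}\Big). \tag{2.5}$$

**Proposition 2.4.** *Let $K\subset D$ be a compact interval.*

*(i) In types 2–5 there is $\delta>0$ such that every positive variation $h<\delta$ on any $[a,b]\subset K$ satisfies*

$$\int_a^bg(t,h,\dot h)\,dt=\int_a^b\big[U(t,h)+\Phi(t,h,\dot h)\big]dt. \tag{2.6}$$

*(ii) In types 4 and 5, every profile $y$ on $[a,b]\subset K$ satisfies, as $\varepsilon\to0+$,*

$$\int_a^bg(t,\varepsilon y,\varepsilon\dot y)\,dt=\varepsilon^mA(y)+o(\varepsilon^m),\qquad A(y):=\int_a^by^m\big[\ell(t,\dot y/y)-u(t)\big]dt. \tag{2.7}$$

**Proof.** (i) For $\sigma>0$, the Lipschitz function

$$t\mapsto\int_\sigma^{\max\{h(t),\sigma\}}p(t,\zeta)\,d\zeta$$

vanishes at $a$ and $b$. Its derivative is zero almost everywhere on $\{h\le\sigma\}$. On $\{h>\sigma\}$ it equals

$$p(t,h)\dot h+g(t,h,0)-g(t,\sigma,0)-\int_\sigma^he(t,\zeta)\,d\zeta .$$

Integrate and let $\sigma\to0$. Bounded convergence gives $\int_a^b[g(t,h,0)+p\dot h]\,dt=\int_a^bU(t,h)\,dt$, which is (2.6).

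(ii) Put $w=\dot y/y$. Since $y^\alpha w$ is bounded, $|w|\le(\varepsilon y)^{-\alpha}$ on all of $(a,b)$ when $\varepsilon$ is small. Thus (2.3) applies with $z=\varepsilon y$, and (2.7) follows from (2.4) and (2.6). The integral $A(y)$ is finite by the polynomial growth of $\ell$. ∎

In type 5 define

$$s_\pm(t)=\lim_{w\to\pm\infty}\frac{\ell(t,w)}w,\qquad H(t,s)=m\Big[u(t)+\sup_w\big(sw-\ell(t,w)\big)\Big]. \tag{2.8}$$

Here $-\infty\le s_-<s_+\le+\infty$. The function $H$ takes values in $(0,+\infty]$, is lower semicontinuous, and is convex in $s$.

We subdivide once more, so that each of $s_\pm$ is either infinite throughout $D$, or finite and $C^1$. In the finite case we also arrange that

$$\gamma_\pm(t):=\dot s_\pm(t)+H(t,s_\pm(t))\in(-\infty,+\infty]$$

is either positive throughout $D$ or nonpositive throughout $D$.

Let $G=\{(t,s):t\in D,\ s_-(t)<s<s_+(t)\}$. The difference quotients of $\ell$ are monotone, so for each compact subset of $G$ there is $W>0$ such that, on this subset,

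$$\ell(t,W)>sW,\qquad \ell(t,-W)>-sW. \tag{2.9}$$

By concavity, the supremum in (2.8) is then attained in $[-W,W]$. Hence on $G$ the function $H$ is finite, continuous and locally Lipschitz in $s$.

A *strict subsolution* on $[a,b]$ is a $C^1$ function $s$ with graph in $G$ such that $\dot s+H(t,s)<0$.

**Proposition 2.5.** *Let $[a,b]\subset D$. Suppose that $D$ is of type 2 or 3, or that it is of type 5 and a strict subsolution exists on $[a,b]$. Then there is $\delta>0$ such that $\int f(t,h,\dot h)\,dt\ge0$ for every positive variation $h<\delta$ on any subinterval of $[a,b]$.*

**Proof.** Since $f\ge g$, it suffices to show that the right side of (2.6) is nonnegative. In type 2 its integrand is nonnegative.

In the other cases we shall find $s\in C^1[a,b]$ and $\kappa>0$ such that, for small $z$ and all $w$ with $|zw|<\rho$,

$$\varphi(t,z,w)-u(t)\ge s(t)w+\dot s(t)/m+\kappa. \tag{2.10}$$

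Together with (2.4), this gives $U(t,h)+\Phi(t,h,\dot h)\ge\frac{d}{dt}(sh^m/m)$ wherever $h>0$. Integrating over compact subintervals of $\{h>0\}$ and passing to the ends then proves the claim.

*Type 3.* Let $\iota=\operatorname{sign}w_0$, $W=\max_{[a,b]}|w_0|$ and $k=m(W+\max_{[a,b]}u+1)$. Choose $\sigma(t)=\sigma_0\exp(-\iota kt)$ with $\sigma\ge1$ on $[a,b]$. For small $z$ we have $\varphi(t,z,w_0(t))\ge W\sigma(t)$. It follows that

$$\varphi(t,z,w)\ge\sigma(t)(\iota w-W).$$

Indeed, this is trivial for $\iota w\le W$. For $\iota w>W$ it follows from the convexity inequality $\varphi(t,z,w)\ge(w/w_0)\varphi(t,z,w_0)$. The function $s=\iota\sigma$ has $\dot s=-k\sigma$, so it satisfies (2.10) with $\kappa=1$.

*Type 5.* Let $s$ be a strict subsolution, and choose $W$ as in (2.9) along its graph. For small $z$, (2.9) also holds with $\varphi$ in place of $\ell$. The supremum of $sw-\varphi$ is therefore attained in $[-W,W]$, and by (2.3) it converges uniformly to $H(t,s)/m-u$. Since $\dot s+H<0$ on $[a,b]$, inequality (2.10) follows. ∎

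## 3. Necessary and sufficient conditions for a minimum near a point

We apply Section 2 to $f(t,z,v)$ and to $f(t,-z,-v)$, which we call the two *sides*. Let $\Sigma_\rho$ be the finite set consisting of $t_0$, $t_1$ and all subdivision points of both sides.

For any variation $h$ we have $f(t,h,\dot h)=0$ almost everywhere on $\{h=0\}$. The increment is thus a sum over the components of $\{h\ne0\}$. Consequently, **if Proposition 2.5 applies to both sides on $[a,b]$, then $\bar x$ is $\rho$-minimal on $[a,b]$.**

We say that **condition $(K_\rho)$ holds at $\theta$** if

$$\lim_{z\to0,\ z\ne0}g(\theta,z,0)=0 \tag{3.1}$$

and there is $C>0$ such that, for all sufficiently small $z\ne0$, the quantities (2.2) exist and

$$\boxed{\,z\,e(\theta,z)+\Phi(\theta,z,Cz)+\Phi(\theta,z,-Cz)\ge0.\,} \tag{3.2}$$

**Theorem 3.1.** *Let (A) hold, and let $\theta\in I$ lie outside the finite set $\Sigma_\rho$. The following statements are equivalent.*

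*(i) The function $\bar x$ is $\rho$-minimal near $\theta$.*

*(ii) Condition $(K_\rho)$ holds at $\theta$.*

*(iii) For every sufficiently short interval $[a,b]$ with $a<\theta<b$, the profile (2.5) satisfies $\int_a^bg(t,\varepsilon y_{ab},\varepsilon\dot y_{ab})\,dt\ge0$ for all sufficiently small $|\varepsilon|$.*

**Proof.** We show that each statement is equivalent to the following one:

$(*)$ neither side is of type 1 or type 4 at $\theta$.

Suppose that $(*)$ holds. On a side of type 5, choose $s_0\in(s_-(\theta),s_+(\theta))$ and $k>H(\theta,s_0)$. Then $s_0-k(t-\theta)$ is a strict subsolution near $\theta$. Hence Proposition 2.5 applies to both sides on a short interval, and (i) holds.

Statement (i) implies (iii) by Proposition 2.1.

Suppose that $(*)$ fails, say on the side $z>0$, and put $y=y_{ab}$. In type 4 we have $A(y)=-\int uy^m<0$, so (iii) fails by (2.7). In type 1, fix $v_0\in(0,\rho)$ and an upper bound $M$ for $f$ on $|v|\le v_0$. For small $\varepsilon>0$, convexity gives

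$$g(t,\varepsilon y,\varepsilon\dot y)\le(1-\mu)\,g(t,\varepsilon y,0)+\mu M,\qquad \mu=\varepsilon|\dot y|/v_0 .$$

The left side is bounded above by $M$, and its upper limit as $\varepsilon\to0+$ is negative at each $t\in(a,b)$. By Fatou's lemma, (iii) fails again. Thus (i), (iii) and $(*)$ are equivalent.

It remains to consider (ii). The left side of (3.2) is invariant under the exchange of sides and nondecreasing in $C$. We may therefore examine each side separately.

In type 1, condition (3.1) fails. In the other types it holds. In type 2, inequality (3.2) is evident. In types 3–5 its left side, divided by $z^m$, tends to

$$-mu(\theta)+\ell(\theta,C)+\ell(\theta,-C),$$

where $\ell$ is the pointwise limit of $\varphi$. In type 3 this equals $+\infty$ for $C=|w_0(\theta)|$. In type 5 it is positive for large $C$, since a nonconstant convex function on $\mathbb R$ is unbounded above. In type 4 it is negative for every $C$. Hence (ii) is equivalent to $(*)$. ∎

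For $n=1$ and $\rho=\infty$ this is a criterion for a strong local minimum. For weak minima we must control $\Sigma_\rho$ as $\rho\to0$.

**Theorem 3.2.** *Let $n=1$, and let (A) hold for some $\rho_0>0$. The sets $\Sigma_\rho$ can be chosen so that there is a finite set $\Sigma_0\subset I$ with the following properties.*

*(i) A compact interval disjoint from $\Sigma_0$ is disjoint from $\Sigma_\rho$ for all sufficiently small $\rho$.*

*(ii) For $\theta\in I\setminus\Sigma_0$, the function $\bar x$ is a weak local minimum near $\theta$ if and only if $(K_\rho)$ holds at $\theta$ for all sufficiently small $\rho>0$.*

**Proof.** The function (2.1) is definable jointly in $(\rho,t,z,v)$ for $0<\rho<\rho_0$. Carry out Section 2 with $\rho$ as a parameter. Cell decompositions are taken with $\rho$ as the first coordinate, and selections are made definably in $(\rho,t)$. By (F3), with parameter $(\rho,t)$, only finitely many exponents occur at each step. All other deleted points are specified by first-order conditions.

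It follows that $X=\{(\rho,t):0<\rho<\rho_0,\ t\in\Sigma_\rho\}$ is definable. Its fibres are finite, so $\dim X\le1$, and $\overline X\setminus X$ is finite by (F2). The set $\Sigma_0=\{t:(0,t)\in\overline X\}$ is therefore finite and satisfies (i).

Since $\rho$-minimality is preserved when $\rho$ decreases, (ii) follows from (i) and Theorem 3.1. ∎

**Corollary 3.1.** *Let $n=1$, let $L$ and $\bar x$ be polynomials with rational coefficients, and let $t_0,t_1\in\mathbb Q$. An algorithm computes, up to finitely many points, the set of $\theta$ near which $\bar x$ is a strong (weak) local minimum. In particular, it is decidable whether $\bar x$ is such a minimum on some subinterval, and whether it is one near all but finitely many points.*

**Proof.** Both "$(K_\infty)$ holds at $\theta$" and "$(K_\rho)$ holds at $\theta$ for all small $\rho$" are first-order formulas over the ordered field $\mathbb R$ with rational coefficients. Tarski's quantifier elimination [15] computes the sets they define. Now apply Theorems 3.1 and 3.2, noting that the set of points near which $\bar x$ is a minimum is open. ∎

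## 4. Conditions for a minimum on an interval

On a side of type 5 consider the generalized Riccati equation

$$\dot s+H(t,s)=0,\qquad (t,s)\in G. \tag{4.1}$$

We call two points $a'<b'$ of $D$ *conjugate* if (4.1) has a solution on $(a',b')$ with

$$s(a'+)=s_+(a'),\qquad s(b'-)=s_-(b').$$

These limits may be infinite. Conjugate pairs from both sides are counted, and sides of types 2 and 3 contribute none.

**Theorem 4.1.** *Let (A) hold, let $[a,b]\subset I\setminus\Sigma_\rho$, and let $(K_\rho)$ hold at one point of $[a,b]$.*

*(i) If $[a,b]$ contains no pair of conjugate points, then $\bar x$ is $\rho$-minimal on $[a,b]$.*

*(ii) If $(a,b)$ contains such a pair, then on the corresponding side there is a profile $y$ on a subinterval of $[a,b]$ with $A(y)<0$. In this case $\bar x$ is not $\rho$-minimal on $[a,b]$.*

**Proof.** By the proof of Theorem 3.1, each side is of type 2, 3 or 5 throughout $[a,b]$. In view of Proposition 2.5, only type 5 needs attention. Call such a side *transversal* if $\gamma_\pm>0$ for each of the functions $s_\pm$ that is finite.

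*Step 1: making a subsolution strict.* Let $s_1\in C^1[a,b]$ satisfy $\dot s_1+H(t,s_1)\le0$. Suppose that its graph lies in $G$, or that it coincides with $s_+$ or $s_-$.

Choose a $C^1$ function $s_0$ with graph in $G$ such that $q=s_0-s_1$ has no zeros. For $0<\mu(t)<1$, the function $s=s_1+\mu q$ has its graph in $G$. By convexity,

$$\dot s+H(t,s)\le\mu\,[\dot s_0+H(t,s_0)]+\dot\mu\,q .$$

The right side is negative for $\mu=\mu_0\exp(-kt\operatorname{sign}q)$ with $k$ large, and a small $\mu_0>0$ ensures $\mu<1$. So a strict subsolution exists. In particular, one exists on every nontransversal side.

*Step 2: proof of (i).* By Step 1 and Proposition 2.5, it suffices to solve (4.1) on all of $[a,b]$ on a transversal side. Suppose that this is impossible.

In the connected set $G\cap\{a\le t\le b\}$, consider the points whose maximal solution is defined at $a$, and those whose maximal solution is defined at $b$. These two sets are relatively open, nonempty and disjoint, so some point belongs to neither. Its maximal solution $s$ is defined on an interval $(a',b')\subset[a,b]$.

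Since $s$ decreases, it has limits at $a'$ and $b'$. By maximality, each limit is the value of $s_+$ or $s_-$ at that point. Suppose that $s(b'-)=s_+(b')$. This value is then finite, and lower semicontinuity of $H$ gives

$$\liminf_{t\to b'-}\frac d{dt}(s_+-s)\ge\gamma_+(b')>0 .$$

The positive function $s_+-s$ would increase near $b'$ and yet tend to zero, which is impossible. Hence $s(b'-)=s_-(b')$.

Likewise, if $s(a'+)=s_-(a')$, the positive function $s-s_-$ would decrease from the initial value zero. Hence $s(a'+)=s_+(a')$. Thus $a'$ and $b'$ are conjugate, contrary to the hypothesis.

*Step 3: the ends of the profile in (ii).* Let $a<a'<b'<b$, where $a',b'$ are conjugate, and let $s$ be the corresponding solution.

The side is transversal. Otherwise Step 1 gives a strict subsolution $\tilde s$. The difference $s-\tilde s$ is positive near $a'$ and negative near $b'$, while its derivative is positive at each of its zeros. This is impossible.

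For small $d>0$ put

$$\chi(\tau)=\exp\Big(\frac1d-\frac1{\tau+d}\Big),\qquad -d<\tau\le0 .$$

This function rises from $0$ to $1$, and $\dot\chi/\chi\ge d^{-2}$. Let $B_+(c)$ be the integral of $my^m[\ell(t,\dot y/y)-u]$ over $[c-d,c]$ for $y=\chi(t-c)$. Let $B_-(c)$ be the same integral over $[c,c+d]$ for $y=\chi(c-t)$. Both are finite and continuous in $c$, by polynomial growth and dominated convergence.

We claim that, for small $d$,

$$B_+(a')<s_+(a'),\qquad B_-(b')<-s_-(b'). \tag{4.2}$$

The first inequality is trivial if $s_+=+\infty$. Otherwise, writing $w=\dot y/y$ and integrating $\frac d{dt}(s_+y^m)$, we obtain

$$s_+(a')-B_+(a')=\int_{a'-d}^{a'}y^m\Big\{\dot s_++m\big[s_+w-\ell(t,w)+u\big]\Big\}dt .$$

The expression in braces is nondecreasing in $w$ and tends to $\gamma_+(t)$ as $w\to+\infty$. It is therefore positive at $(a',W)$ for some $W$, and hence for all $t$ near $a'$ and all $w\ge W$. Since $w\ge d^{-2}$, the first inequality follows.

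For the second inequality, if $s_-$ is finite, the difference $-s_-(b')-B_-(b')$ is the same integral over $[b',b'+d]$ with $s_-$ in place of $s_+$. Now $w\le-d^{-2}$, and the expression in braces increases to $\gamma_-(t)>0$ as $w\to-\infty$. This proves (4.2).

*Step 4: the middle of the profile.* Fix such a $d$. By (4.2) we can choose $a'<a''<b''<b'$, with $a''$ close to $a'$ and $b''$ close to $b'$, so that

$$B_+(a'')<s(a''),\qquad B_-(b'')<-s(b'').$$

Along the graph of $s$ over $[a'',b'']$, the supremum in (2.8) is attained in a fixed interval $[-W,W]$. By uniform continuity, for each $\nu>0$ there is a step function $w$ with $|w|\le W$ and

$$m[sw-\ell(t,w)+u]\ge H(t,s)-\nu.$$

Put $y(t)=\exp\int_{a''}^tw$ on $[a'',b'']$. By (4.1),

$$my^m[\ell(t,w)-u]\le\frac d{dt}(sy^m)+\nu y^m .$$

Continue $y$ to the left by $\chi(t-a'')$ and to the right by $y(b'')\chi(b''-t)$. The result is a profile, and

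$$mA(y)\le\big[B_+(a'')-s(a'')\big]+y(b'')^m\big[B_-(b'')+s(b'')\big]+\nu(b-a)\exp\big(mW(b-a)\big).$$

Both brackets are negative and independent of $\nu$. Hence $A(y)<0$ for small $\nu$. By (2.7) and Proposition 2.1, $\bar x$ is not $\rho$-minimal on $[a,b]$. ∎

It follows that, after convexification, variations of the simplest form $\varepsilon y$ suffice.

**Corollary 4.1.** *Let (A) hold, and let $\Delta\subset I\setminus\Sigma_\rho$ be an open interval. Then $\bar x$ is $\rho$-minimal on every compact subinterval of $\Delta$ if and only if every profile $y$ on every $[a,b]\subset\Delta$ satisfies $\int_a^bg(t,\varepsilon y,\varepsilon\dot y)\,dt\ge0$ for all sufficiently small $|\varepsilon|$.*

**Proof.** Necessity follows from Proposition 2.1. Conversely, the stated property gives $(K_\rho)$ by Theorem 3.1. It excludes conjugate pairs in $\Delta$ by Theorem 4.1(ii) and (2.7). So Theorem 4.1(i) applies. ∎

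**Corollary 4.2.** *Let (A) hold, and let $f$ be independent of $t$. If $(K_\rho)$ fails, then $\bar x$ is $\rho$-minimal on no interval. If it holds, let $T$ be the least of the numbers*

$$\int_{s_-}^{s_+}\frac{ds}{H(s)} \tag{4.3}$$

*over the sides of type 5, with $T=\infty$ if there are none. Then $\bar x$ is $\rho$-minimal on $[a,b]$ if $b-a<T$, and is not if $b-a>T$.*

**Proof.** All the objects of Section 2 can be taken independent of $t$ and regarded as defined for all $t\in\mathbb R$. There are then no exceptional points. By separation of variables in (4.1), the distance between conjugate points is (4.3). Apply Theorems 3.1 and 4.1. ∎

For $f=v^2-z^2$ we get $m=2$, $u=1$, $\ell=w^2$ and $H=2+s^2/2$. Formula (4.3) then gives the classical value $T=\pi$.

## 5. Discussion and examples

In the three examples below, $n=1$ and $\bar x=0$.

**Example 5.1 (single tents do not suffice).** Let

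$$L=\dot x^4-\tfrac94x\dot x^2+x^2 .$$

On a link of a tent with slope $v$ and signed apex height $k$, the mean value of $L$ is $v^4-\frac98kv^2+\frac13k^2$. This is nonnegative because $\frac{81}{64}<\frac43$. So no tent decreases $J$, however $\lambda$ and $\xi$ depend on $\varepsilon$. Moreover, $J(\varepsilon y)>0$ for each fixed $y\not\equiv0$ and all small $\varepsilon\neq0$.

However, for every $\rho$ and small $z>0$,

$$g(z,v)=-\tfrac{17}{64}z^2\qquad\text{when } v^2\le\tfrac98z.$$

For each $C$, the left side of (3.2) therefore equals $-\frac{17}{32}z^2$ when $z>0$ is small. By Corollary 4.2, $\bar x$ is not a weak local minimum on any interval.

**Example 5.2 (conjugate points of third order).** Let

$$L=\dot x^2(1-\dot x^2)^2+x^2\dot x^2-x^3,\qquad\rho=\infty .$$

The strengthened Legendre and Jacobi conditions hold on every interval. The Weierstrass condition holds and degenerates at $\xi=\pm1$. The equality (4.2) of [1] holds, and the inequality (4.10) of [1] is strict.

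Here $g(z,0)=-z^3$, $p=0$ and $e=-3z^2$. The side $z<0$ is of type 2. On the side $z>0$ we have $m=3$ and $u=1$, and $\Phi$ is the convex envelope of $v^2(1-v^2)^2+z^2v^2$.

Mixing the slopes $0$ and $\pm1$ gives $\Phi\le z^2|v|$ for $|v|\le1$. On the other hand, for $0<\kappa<1$,

$$v^2(1-v^2)^2+z^2v^2\ge\kappa z^2|v|-\frac{\kappa^2z^4}{4(1-\kappa^2)^2}.$$

To see this, use the second term on the left when $|v|\ge\kappa$ and the first term otherwise. The right side is convex in $v$, so it also bounds $\Phi$ from below.

Thus $\ell(w)=|w|$, $s_\pm=\pm1$, and $H=3$ on $[-1,1]$. By Corollary 4.2, $\bar x$ is a strong local minimum on intervals shorter than $2/3$ and is not one on longer intervals.

**Example 5.3 (exceptional points cannot be avoided).** On $I=[-1,1]$, with $c>0$ and $\rho=\infty$, let

$$L=x^2(x\dot x+2t^3)^2+x^6(ct^2-x),$$

and put

$$c^*=\frac{\int_0^1(1-t^4)^{7/2}\,dt}{\int_0^1t^2(1-t^4)^3\,dt}=\frac{1155}{512}\,\mathrm B\Big(\frac14,\frac92\Big).$$

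We show that $\bar x$ is a strong local minimum near $0$ if $c>c^*$, and is not one if $c<c^*$.

Write $J=P+Q$ according to the two terms of $L$. Under the substitution $h(t)=r^2k(t/r)$ we have $P(h)=r^{11}P(k)$ and $Q(h)=r^{15}Q(k)$. The arc $Y_R=\sqrt{R^4-t^4}$, $|t|\le R$, has $P(Y_R)=0$, and $Q(Y_R)$ has the sign of $c-c^*$.

Let $c<c^*$. The functions $h=(Y_R-\sigma)_+$, extended by zero, are variations and satisfy $|h\dot h|\le2|t|^3$. By dominated convergence, $J(h)\to Q(Y_R)<0$ as $\sigma\to0+$. Since $R$ may be arbitrarily small, minimality fails near $0$.

Let $c>c^*$, and suppose that $J(h_j)<0$ for variations $h_j$ tending uniformly to zero. Put

$$r_j^2=\max\{h_j(t):h_j(t)\ge ct^2\}>0,\qquad k_j(t)=r_j^{-2}h_j(r_jt).$$

The integrand of $Q(k_j)$ can be negative only on $N_j=\{k_j\ge ct^2\}$. On this set $k_j\le1$ and $|t|\le c^{-1/2}$, and $k_j$ takes the value $1$ there. Hence

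$$-2c^{-1/2}\le Q(k_j)<0,\qquad P(k_j)\le2c^{-1/2}r_j^4\to0 .$$

We have $P(k)=\frac14\int k^2\big[\frac d{dt}(k^2+t^4)\big]^2dt$. So for fixed $\nu>0$, the oscillation of $k_j^2+t^4$ tends to zero on intervals of bounded length on which $k_j\ge\nu$. This gives the following fact.

$(**)$ If $\tau_j\to\tau$ and $k_j(\tau_j)\to\kappa>0$ along a subsequence, then along it $k_j\to Y_R$ locally uniformly on $(-R,R)$, where $R^4=\kappa^2+\tau^4$.

Indeed, take $|\tau|<R'<R$ and $0<\nu<Y_R(R')$. On the component of $\{k_j>\nu\}\cap[-R',R']$ containing $\tau_j$ we have $k_j^2=Y_R^2+o(1)$. For large $j$, this component must therefore be all of $[-R',R']$.

Apply $(**)$ at points of $N_j$ where $k_j=1$, and pass to a subsequence converging to some $Y_R$. Take $R'<R$ so close to $R$ that $(1+c^2)R'^4>R^4$. Then $N_j\subset(-R',R')$ for large $j$. Otherwise $(**)$ would give a further subsequence converging to $Y_{R_1}$ with $R_1^4\ge(1+c^2)R'^4>R^4$, which contradicts the convergence at $t=0$. Therefore

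$$\liminf_jQ(k_j)\ge\int_{-R'}^{R'}Y_R^6(ct^2-Y_R)\,dt .$$

The right side is positive when $R'$ is close to $R$. This contradicts $Q(k_j)<0$ and proves minimality.

By Schneider's theorem [16], $\mathrm B(a,b)$ is transcendental when $a,b$ are rational and none of $a$, $b$, $a+b$ is an integer. So $c^*$ is transcendental. A subset of $\mathbb R$ defined by a first-order formula over the ordered field, with rational coefficients, has algebraic boundary points. Consequently, no condition on the coefficients of $L$ expressed by such a formula characterizes strong minimality near every point. Since $(K_\infty)$ is a condition of this kind, the exceptional set in Theorem 3.1 cannot be dropped.

**Limits of the results.** We do not claim that $\Sigma_\rho$ is the smallest possible exceptional set, and Theorem 4.1 does not cover intervals that meet it. As in the classical theory, that theorem also leaves open the case in which conjugate pairs exist in $[a,b]$ but each contains an endpoint.

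For $n\ge2$, minimality along every fixed direction $\eta$ is necessary but not sufficient. Peano's function $L=(x_2-x_1^2)(x_2-2x_1^2)$ is nonnegative near the origin on each line through it, and is negative on $x_2=\frac32x_1^2$, $x_1\ne0$. A criterion for vector problems must therefore use variations whose direction changes.
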